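# Polynomial-Size $\mathcal H_\infty$ Model Reduction for Edge Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many agents a reduced model of the edge agreement protocol needs if it must again be a weighted, time-scaled consensus network. We consider connected undirected networks of single integrators in which edge disturbances enter, and edge states are measured, among $k$ terminal agents. For $0<\delta\le1/3$, we prove that there exists a reduced network with positive weights and time scales, relative $\mathcal H_\infty$ error at most $\delta$, and at most $k^{C\delta^{-1}\log^C(1/\delta)}$ nodes, where $C$ is an absolute constant. The bound is polynomial in $k$ at every fixed accuracy. It does not depend on the size, edge weights, or time scales of the original network. An example with large $k$ shows that the exponent is optimal up to its logarithmic factor.

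## 1. INTRODUCTION

Consensus protocols underlie formation control, sensor fusion, and many other networked systems. Their robustness is commonly measured through the edge agreement model of Zelazo and Mesbahi [1], which was extended to agents with individual time scales in [2]. Farhat, Abou Jaoude, and Hudoba de Badyn [3] analyzed the $\mathcal H_\infty$ performance of this model. They proposed as future work the design of model reduction methods whose output is still a network.

The main existing approach is clustering [4, 5, 6]. Given a clustering, the reduced edge weights [7] and time scales [8] can be optimized, and designated interface agents can be kept intact [9]. Balanced truncation can be followed by a change of coordinates that restores a Laplacian, but the inputs and outputs then no longer belong to individual agents [10]. Sparsification removes edges and keeps all the nodes [11]. Kron reduction removes nodes exactly, but only at zero frequency [12].

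To our knowledge, these works do not say how many nodes suffice for a prescribed accuracy. This is a dynamic version of the vertex sparsification problem [13]. Clustering alone gives no size-independent answer: the static gain across a path of $m$ unit edges is $m$, and it is at most $N$ after the path is clustered into $N$ nodes. Arbitrary time scales add a second difficulty, since the poles can be spread over any number of decades.

This paper makes the following contributions:

1. For edge disturbances and edge outputs among $k$ terminals, we show that $k^{C\delta^{-1}\log^C(1/\delta)}$ nodes always suffice for relative $\mathcal H_\infty$ error $\delta\le 1/3$ (Theorem 1). This is the main result. It is an existence theorem, and we make no claim about running time.
2. We introduce a way of choosing clusters by iterating a proximal map of small divergence. Each iteration halves the quantization error, which is how the logarithmic factors are obtained.
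3. To calibrate Theorem 1, we give an example that needs $k^{c/\delta}$ nodes when $k$ is large (Theorem 2).

Notation is collected in §2, and the reduction problem is formulated in §3. The main result is proved in §4, the example is given in §5, and §6 concludes.

## 2. NOTATION AND PRELIMINARIES

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $X[u]=u^*Xu$. The symbol $\preceq$ is the semidefinite order, and $\le$ is entrywise. The symbol $\mathbb H$ denotes a Euclidean space of arbitrary finite dimension.

A *network* $\mathcal G$ is a connected undirected graph with positive edge weights $w_{xy}$ and positive time scales $\epsilon_x$. Its Laplacian is $L$, its weighted degrees are $d_x$, and $E=\mathbf{diag}(\epsilon)$. The nodes are split into a set $\mathcal T$ of $k\ge2$ *terminals* and a set $\mathcal I$ of *interior* nodes.

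A *module* is defined in the same way, except that terminals carry no time scales and we only require each interior node to have a path to $\mathcal T$. Every network has an underlying module. Set
$$A=E_{\mathcal I}^{-1/2}L_{\mathcal{II}}E_{\mathcal I}^{-1/2}\succ0,\qquad F=-E_{\mathcal I}^{-1/2}L_{\mathcal{IT}}\ge0 .$$
The *admittance* of the module is $Y(s)=L_{\mathcal{TT}}-F^T(sI+A)^{-1}F$, so that
$$Y(\sigma)-Y(0)=F^TA^{-1}\sigma(\sigma I+A)^{-1}F. \tag{1}$$
Gluing modules along $\mathcal T$ (*parallel connection*) adds their admittances. Multiplying all weights and time scales by $\alpha>0$ multiplies $Y$ by $\alpha$.

For a scalar or vector function $f$ on the nodes, let $\Delta f$ be its difference across an edge. For $\sigma\ge0$ define
$$Q_\sigma(f)=\sum_{\text{edges}}w\|\Delta f\|^2+\sigma\sum_{x\in\mathcal I}\epsilon_x\|f(x)\|^2 .$$
Let $L_sf$ be the restriction of $(L+sE)f$ to $\mathcal I$. Put $G_\sigma=(L_{\mathcal{II}}+\sigma E_{\mathcal I})^{-1}\ge0$ and $G=G_0$. Sums and pairings over nodes run over $\mathcal I$.

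Let $\Phi_su$ be the function that equals $u$ on $\mathcal T$ and satisfies $L_s\Phi_su=0$. The Dirichlet principle says that $\Phi_\sigma u$ minimizes $Q_\sigma$ among extensions of $u$, with minimum $Y(\sigma)[u]$. Hence $Y(\sigma)\preceq Y(t\sigma)\preceq tY(\sigma)$ for $t\ge1$.

Consider the random walk with jump rates $w_{xy}/\epsilon_x$, stopped at the time $\tau$ when it reaches $\mathcal T$. Put
$$h_{a,\sigma}(x)=\Phi_\sigma e_a(x)=\mathbb E_x[e^{-\sigma\tau};\text{ exit at }a],\qquad h_\sigma=\sum_ah_{a,\sigma},\qquad y(\sigma)=Y(\sigma)\mathbf 1 .$$
Each $y_a(\sigma)$ is nondecreasing. The defining equations and summation by parts give
$$1-h_\sigma=\sigma G_\sigma\epsilon=\sigma G(\epsilon h_\sigma),\qquad y_a(\sigma)=\sigma\langle\epsilon,h_{a,\sigma}\rangle=\sigma\langle\epsilon h_\sigma,h_{a,0}\rangle. \tag{2}$$
Since $Y(\sigma)$ has nonpositive off-diagonal entries,
$$\mathbf{diag}(y(\sigma))\preceq Y(\sigma). \tag{3}$$
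If $e$ vanishes on $\mathcal T$, then
$$Q_\sigma(e)\le\sum_x(2d_x+\sigma\epsilon_x)\|e(x)\|^2. \tag{4}$$
If in addition $\mu\ge0$ and $G\mu\le b$, then $G\,\mathbf{diag}(\mu)$ has spectral radius at most $b$, and so
$$\sum_x\mu_x\|e(x)\|^2\le b\,Q_0(e). \tag{5}$$

## 3. EDGE CONSENSUS

Let $B$ be the incidence matrix of any collection of pairs of terminals, called the *monitored edges*. With disturbances $v$ on these edges, the protocol is
$$E\dot x=-Lx+Bv,\qquad z=B^Tx .$$
Omitting the zero rows of $B$, its transfer function is
$$\Sigma(s)=B^TZ(s)B,\qquad Z(s)=(sE_{\mathcal T}+Y(s))^{-1}.$$
Call $u\in\mathbb R^{\mathcal T}$ *balanced* if $\mathbf 1^Tu=0$. Diagonalizing the dynamics shows that, as a form on balanced vectors,
$$Z(s)=\sum_i\frac{\lambda_i}{s+\lambda_i}Z_i,\qquad \lambda_i>0,\quad Z_i\succeq0,\quad\sum_iZ_i=Z_0:=Y(0)^\dagger. \tag{6}$$
In particular $\|\Sigma\|_\infty=\|B^TZ_0B\|$.

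A *reduction* of $\mathcal G$ is any network $\hat{\mathcal G}$ that contains the terminals with their original time scales. Define
$$\operatorname{err}(\mathcal G,\hat{\mathcal G})=\sup_{\omega\ne0,\ u\ne0\text{ balanced}}\frac{|u^T(\hat Z-Z)(\mathrm i\omega)u|}{Z_0[u]} .$$
Separating real and imaginary parts gives, for every $B$,
$$\|\hat\Sigma-\Sigma\|_\infty\le2\operatorname{err}(\mathcal G,\hat{\mathcal G})\,\|\Sigma\|_\infty. \tag{7}$$

**Lemma 1.** *Let $\eta\le1$. If $|(\hat Z-Z)(\sigma)[u]|\le\eta Z_0[u]$ for all $\sigma>0$ and all balanced $u$, then $\operatorname{err}(\mathcal G,\hat{\mathcal G})\le C\eta^{1/3}$.*

*Proof.* Letting $\sigma\to0$ gives $\hat Z_0[u]\le2Z_0[u]$. By (6), $u^T(\hat Z-Z)(s)u$ is bounded by $3\sqrt2Z_0[u]$ on $|\arg s|\le3\pi/4$. Apply the three-lines theorem in the variable $\log s$. ∎

For a partition $\mathcal P$ of $\mathcal I$, let $Y_{\mathcal P}$ be the admittance obtained by merging each cluster, adding its time scales and parallel weights. A *$\mathcal P$-function* is a function on the nodes that is constant on each cluster. The next lemma is Céa's lemma in this setting.

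**Lemma 2.** *For $s=\mathrm i\omega$, $\sigma=|\omega|$, and real $u$, we have $Q_\sigma(\Phi_su)\le2Y(\sigma)[u]$ and*
$$|u^T(Y_{\mathcal P}-Y)(s)u|\le2\min_gQ_\sigma(\Phi_su-g),$$
*where $g$ ranges over complex $\mathcal P$-functions equal to $u$ on $\mathcal T$.*

*Proof.* The bilinear form $q_s(f,g)=\sum w\,\Delta f\Delta g+s\sum\epsilon fg$ satisfies
$$|q_s(f,g)|^2\le Q_\sigma(f)Q_\sigma(g),\qquad|q_s(f,\bar f)|\ge Q_\sigma(f)/\sqrt2. \tag{8}$$
Put $f=\Phi_su$. The first claim follows from $q_s(f,\bar f)=q_s(f,\Phi_\sigma u)$. Let $\hat f$ be the solution in the clustered module and $e=f-\hat f$. Then $q_s(e,\cdot)$ vanishes on the $\mathcal P$-functions that are zero on $\mathcal T$. Hence $u^T(Y_{\mathcal P}-Y)u=q_s(e,e)$ and $q_s(e,\bar e)=q_s(e,\bar f-\bar g)$. Now apply (8). ∎

## 4. MAIN RESULTS

We first replace the network by modules from which the random walk exits after few jumps. We then cluster each module.

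### 4.1 Regularization of Time Scales and Edge Weights

Call a module *$M$-regular* if
$$Gd\le M\qquad\text{and}\qquad\lambda_{\max}(A)\le2^M\lambda_{\min}(A).$$
The first condition bounds the expected number of jumps before exit. The next two lemmas use the classical Yosida approximation and Doob transform.

**Lemma 3.** *Let $K\ge4$. For every module there is a parallel connection, with admittance $Y'$, such that*
$$(1-C/\log K)Y(\sigma)\preceq Y'(\sigma)\preceq(1+C/\log K)Y(\sigma)\qquad(\sigma\ge0).$$
*It consists of edges between terminals and finitely many modules, each of which has a number $\kappa>0$ with*
$$\sum_{a\in\mathcal T}w_{xa}\ge\kappa\epsilon_x,\qquad d_x\le(K+2)\kappa\epsilon_x\qquad(x\in\mathcal I). \tag{9}$$

*Proof.* For $\kappa\in2^{\mathbb Z}$ and $\beta=K/(K+1)$, define the nonnegative matrices
$$P=(I+A/(K\kappa))^{-1},\qquad S=((K+1)I-KP)^{-1}=(1-\beta)\sum_{i\ge0}\beta^iP^i .$$
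Set
$$A_\kappa=K\kappa(I-P)+2\kappa I=\kappa(I+S)S^{-1},\qquad F_\kappa=(I+S)P^2F,$$
and let $v=A_\kappa^{-1}F_\kappa\mathbf 1=\kappa^{-1}SP^2F\mathbf 1>0$. Form a module with time scales $v_x^2$, interior weights $-v_x(A_\kappa)_{xy}v_y$, and terminal weights $v_x(F_\kappa)_{xa}$. Its normalized matrices are $A_\kappa$ and $F_\kappa$. It satisfies (9), because $F_\kappa\mathbf 1\ge\kappa v$ and $(A_\kappa)_{xx}\le(K+2)\kappa$. Let $Y_\kappa$ be its admittance.

We first match the static part. Expanding in powers of $P$ gives
$$\kappa^{-1}P^4(S+S^2)=\frac1{K\kappa}\sum_{i\ge1}\beta^i\Big(1+\frac i{K+1}\Big)P^{i+3}=\int_0^\infty\psi_\kappa(t)e^{-tA}dt,$$
where
$$\psi_\kappa(t)=\sum_{i\ge1}\beta^i\Big(1+\frac i{K+1}\Big)\Pr\{\mathrm{Poisson}(K\kappa t)=i+2\}.$$
The coefficient of each probability is at most $\min\{1,Ce^{-i/(2K+2)}\}$. Therefore $\psi_\kappa(t)\le\min\{1,K\kappa t,Ce^{-\kappa t/4}\}$, and $\sum_\kappa\psi_\kappa(t)\le\log_2K+C=:1/\alpha$. It follows that
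$$\alpha\sum_\kappa F_\kappa^TA_\kappa^{-1}F_\kappa\le F^TA^{-1}F$$
entrywise. So, for any finite range of $\kappa$, the matrix $Y(0)-\alpha\sum Y_\kappa(0)$ is a Laplacian on $\mathcal T$. Add its edges to $\alpha\sum Y_\kappa$ to obtain $Y'$. Then $Y'(0)=Y(0)$.

For the dynamic part, fix an eigenvalue $\lambda$ of $A$. Regard $P$ and $S$ as scalars, and let $\lambda_\kappa$ be the corresponding eigenvalue of $A_\kappa$. Note that $S=\kappa/(\kappa+\lambda P)$. By (1), the contribution of $\lambda$ to $Y(\sigma)-Y(0)$ is multiplied in $Y'$ by
$$\alpha\sum_\kappa c_\kappa\frac{\sigma+\lambda}{\sigma+\lambda_\kappa},\qquad c_\kappa=\lambda\int_0^\infty\psi_\kappa e^{-\lambda t}dt=P^3(1-S^2). \tag{10}$$
Choose the finite range to contain every $\kappa$ with $\kappa\le\lambda\le K\kappa$ for some eigenvalue $\lambda$. For such $\kappa$, we have $c_\kappa\ge1-3\lambda/(K\kappa)-(2\kappa/\lambda)^2$. Thus $\log_2K-C\le\sum c_\kappa\le1/\alpha$.

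The fraction in (10) lies between $1$ and $\lambda/\lambda_\kappa=(1-S)/(P(1+S))$. Moreover,
$$\sum_\kappa c_\kappa|\lambda/\lambda_\kappa-1|\le\sum_\kappa\big[P(1-P)+2P^2S(1-S)\big]\le C,$$
since the terms decay geometrically away from $\kappa=\lambda/K$ and $\kappa=\lambda$. Hence the multiplier is $1+O(1/\log K)$. ∎

**Lemma 4.** *Let $0<\eta\le1/2$. For a module satisfying (9), there is a $C\eta^{-1}\log K$-regular module with $(1-\eta)Y(\sigma)\preceq Y'(\sigma)\preceq Y(\sigma)$ for all $\sigma\ge0$.*

*Proof.* Put $R_x=\sup_\sigma\sigma h_\sigma(x)$ and $r_x=R_x/\eta$. We have $\sigma h_\sigma(x)\le d_x/\epsilon_x$, and $\sigma h_\sigma(x)\to\sum_aw_{xa}/\epsilon_x$ as $\sigma\to\infty$. So $\kappa\le R_x\le(K+2)\kappa$.

Move the time scale of each $x$ to a new node $x'$, joined to $x$ with weight $\epsilon_xr_x$. Then eliminate the old interior by Kron reduction. In the admittance, this replaces $\sigma\epsilon_x$ by $\sigma'_x\epsilon_x$, where $\sigma'_x=\sigma r_x/(\sigma+r_x)\le\sigma$. Thus $Y'(\sigma)\preceq Y(\sigma)$.

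Let $h'_a$ and $h'$ be the analogues of $h_{a,\sigma}$ and $h=h_\sigma$ for these modified coefficients. Since $r\ge\sigma h/\eta$, we have $\sigma'\ge\sigma h/(h+\eta)$. Hence $h+\eta$ is a supersolution of the equation for $h'$, and $h'\le h+\eta$. This gives $(\sigma-\sigma')h'\le\eta\sigma$. The symmetric matrix
$$(Y-Y')(\sigma)_{ab}=\sum_x(\sigma-\sigma'_x)\epsilon_xh_{a,\sigma}(x)h'_b(x)$$
is therefore nonnegative, with row sums at most $\eta y_a(\sigma)$. By (3), it is $\preceq\eta Y(\sigma)$.

It remains to check regularity. The new normalized matrix has inverse $A^{-1}+\mathbf{diag}(1/r)$, so its condition number is at most $CK/\eta$. The new Green matrix is $G+\mathbf{diag}(1/(\epsilon r))$, and the new degrees are at most $\epsilon r$. It thus suffices to show $G(\epsilon R)\le C\log K$.

For $t>0$, let $v=G(\epsilon1_{\{R>t\}})$. If $v\ne0$, it attains its maximum at a node $x$ with $R_x>t$. Pick $\sigma$ with $\sigma h_\sigma(x)>t$. Evaluating $v=G_\sigma(\epsilon1_{\{R>t\}}+\sigma\epsilon v)$ at $x$ and using (2), we get
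$$\max v\le(1-h_\sigma(x))(\sigma^{-1}+\max v).$$
Thus $v\le1/t$. Sum over the $O(\log K)$ dyadic values of $t$ in $[\kappa/2,(K+2)\kappa]$. ∎

**Proposition 1.** *For $0<\delta\le1/3$, every network has a reduction $\mathcal G'$ with $\operatorname{err}(\mathcal G,\mathcal G')\le\delta$ that is a parallel connection of edges between terminals and at most $Ck^3\delta^{-3}$ modules, each $C\delta^{-6}$-regular.*

*Proof.* Apply Lemmas 3 and 4 with $\eta=c\delta^3$ and $\log K=C/\eta$. This produces $C\delta^{-6}$-regular modules with admittances $Y_i$. The resulting network satisfies $|(Z''-Z)(\sigma)[u]|\le C\eta Z_0[u]$ for balanced $u$.

On the balanced subspace, $\operatorname{tr}((Z_0'')^{-1}Z''(\sigma))$ decreases continuously from $k-1$ to $0$. So there are points $0=s_0<\dots<s_m$, with $m\le k/\eta$, such that $Z''$ decreases by at most $\eta Z''_0$ on each $[s_l,s_{l+1}]$ and on $[s_m,\infty)$.

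By Carathéodory's theorem, a nonnegative combination of at most $(m+1)k^2$ of the $Y_i$ equals $\sum_iY_i$ at all these points. Use this combination in $\mathcal G'$. The network is connected because its static admittance is unchanged. The functions $Z'$ and $Z''$ are both monotone and agree at every $s_l$. They therefore differ by at most $\eta Z''_0$ on the whole positive axis. Lemma 1 completes the proof. ∎

### 4.2 Clustering by Proximal Maps

A function $\Phi_0u$ takes values in the convex hull of the terminal values. Maurey's sampling method [14] quantizes this hull, but (4) converts pointwise error into energy error at the cost of a factor $M$. We reduce that cost to a power of $\log M$ by deforming the function before quantizing it.

Let $\Lambda$ be a smooth convex function on $\mathbb H$. Define
$$f(w)=\nabla\Lambda(v),\qquad\text{where }v+\nabla\Lambda(v)=w. \tag{11}$$
By Moreau's theory [15], $f(w)$ minimizes $\Lambda^*(\cdot)+\frac12\|\cdot-w\|^2$, where $\Lambda^*$ is the convex conjugate, and
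$$\|f(w)-f(w')\|^2\le\langle f(w)-f(w'),w-w'\rangle. \tag{12}$$
Differentiating (11) gives $0\le\operatorname{div}f(w)\le\operatorname{tr}\nabla^2\Lambda(v)$.

Below, $\xi$ is a standard Gaussian vector in $\mathbb H$. The next lemma combines Stein's identity [16] with the Gaussian shift argument used for the dual Sudakov inequality [17, §3.3].

**Lemma 5.** *Let $\mathcal S$ lie in a ball of radius $r$, and let $\rho^2=r^2/(128D)$. Suppose $\mathbb E\operatorname{div}f(w+\rho\xi)\le D$ for all $w\in\mathcal S$. Then $f(\mathcal S)$ is covered by $4e^{128D}$ balls of radius $r/4$.*

*Proof.* By (12) and Gaussian integration by parts, $\mathbb E\|f(w+\rho\xi)-f(w)\|^2\le\rho^2D=r^2/128$. So the set
$$\mathcal A_w=\{w':\|f(w')-f(w)\|\le r/8\}$$
has measure at least $1/2$ under $\mathcal N(w,\rho^2I)$. Let $w_0$ be the center of the ball. Applying Cauchy–Schwarz to the density ratio shows that $\mathcal A_w$ has measure at least $\frac14e^{-r^2/\rho^2}$ under $\mathcal N(w_0,\rho^2I)$. Points whose images are more than $r/4$ apart have disjoint sets $\mathcal A_w$. A maximal such family has at most $4e^{128D}$ points and gives the cover. ∎

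For the rest of this subsection, the module is $M$-regular with $M\ge2$, and
$$n=\lceil\log_2(8M)\rceil,\qquad M^{-2}\le\theta\le1/n .$$

**Lemma 6.** *For every $u:\mathcal T\to\mathbb H$ there are a partition $\mathcal P$ with at most $k^{Cn^2/\theta}$ clusters and a $\mathcal P$-function $g$, equal to $u$ on $\mathcal T$, such that*
$$Q_0(\Phi_0u-g)\le Cn\theta\,Q_0(\Phi_0u).$$

*Proof.* For a probability vector $p$ on $\mathcal T$, let $Up=\sum p_au_a$ and $\operatorname{Var}p=\sum p_a\|u_a-Up\|^2$, and let $H(p)\in[0,\log k]$ be the entropy. Put
$$p_0(x)=(h_{a,0}(x))_a,\qquad z_0=Up_0=\Phi_0u,\qquad V=\operatorname{Var}p_0,\qquad Q=Q_0(z_0).$$
The function $V$ vanishes on $\mathcal T$, and $L_0V(x)=\sum_yw_{xy}\|z_0(x)-z_0(y)\|^2\ge0$. Hence
$$\sum_xL_0V\le2Q,\qquad\langle d,V\rangle=\langle Gd,L_0V\rangle\le2MQ. \tag{13}$$

*The deformation.* For $\lambda\ge0$, let $T_\lambda(z)=Up$, where $p$ minimizes
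$$\tfrac12\|z-Up\|^2+\theta\sum_ap_a\|u_a-z\|^2-\lambda H(p). \tag{14}$$
For $\lambda>0$ we have $T_\lambda(z)=f((1+2\theta)z)$, where $f$ is given by (11) with
$$\Lambda(v)=\lambda\log\sum_a\exp\big((\langle u_a,v\rangle-\theta\|u_a\|^2)/\lambda\big).$$
Here $\operatorname{div}f\le\operatorname{Var}p/\lambda$ at the minimizing $p$.

Take two parameter pairs $(z,\lambda)$, and test each problem at the minimizer of the other. By strong convexity in $Up$, the differences satisfy $\|\Delta T\|^2\le(1+2\theta)\langle\Delta z,\Delta T\rangle+\Delta\lambda\,\Delta H$. Therefore
$$\|\Delta T\|^2\le(1+2\theta)^2\|\Delta z\|^2+2\Delta\lambda\,\Delta H. \tag{15}$$

Set $\lambda(x)=\theta V(x)/\log k$. Define $z_{i+1}(x)=T_{\lambda(x)}(z_i(x))$, with minimizer $p_{i+1}(x)$. At a terminal $a$ take $p_i=e_a$, so that $z_i=u_a$ and $H=0$ there. Summation by parts and (13) give
$$\sum w\,\Delta\lambda\,\Delta H=\langle L_0\lambda,H\rangle\le2\theta Q .$$
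By (15), $Q_0(z_{i+1})\le(1+2\theta)^2Q_0(z_i)+4\theta Q$. Since $z_0$ is harmonic,
$$Q_0(z_n-z_0)=Q_0(z_n)-Q\le Cn\theta Q .$$
Testing (14) at $p_i$ also gives $\operatorname{Var}p_{i+1}\le\operatorname{Var}p_i+V$, so $\operatorname{Var}p_i\le(i+1)V$.

By (4) and (13), it remains to find $k^{Cn^2/\theta}$ points such that each $z_n(x)$ is within $\gamma\sqrt{V(x)}$ of one of them, where $\gamma^2=\theta/M$. We then cluster the nodes by their assigned point.

*Few values of $V$ matter.* Include the points $u_a$. Suppose the nearest $u_a$ is at distance $\varrho>\gamma\sqrt V$ from $z_n(x)$. With $p=p_n(x)$,
$$\varrho\le\sum_bp_b\|u_b-u_a\|,\qquad\sum_bp_b\|u_b-u_a\|^2\le4(n+1)V .$$
Distances of at least $8(n+1)V/\varrho$ contribute at most $\varrho/2$ to the first sum. So some $b$ satisfies
$$\gamma\sqrt V/4<\|u_a-u_b\|<8(n+1)\sqrt V/\gamma .$$
Round $V$ up to an integer power $V'$ of $1+c/(Mn^2)$. At most $k^2M^C$ values of $V'$ occur. By (15), running the iteration with $V'$ in place of $V$ changes $z_n$ by at most $Cn\sqrt{\theta(V'-V)}\le\gamma\sqrt V/2$.

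*Covering for fixed $V'$.* Now let $\lambda=\theta V'/\log k$. Averaging $\lceil1/\theta\rceil$ independent samples from $p_0(x)$ shows that the starting points lie in $k^{\lceil1/\theta\rceil}$ balls of radius $\sqrt{\theta V'}$.

For $i<n$, let $p$ be the minimizer associated with $w=(1+2\theta)z_i+\rho\xi$. It minimizes (14) with the extra term $-\rho\langle\xi,Up\rangle$. Testing at $p_i$ gives
$$\theta\operatorname{Var}p\le\theta(n+1)V'+\rho\langle\xi,f(w)-z_i\rangle .$$
The last term has expectation $\rho^2\,\mathbb E\operatorname{div}f(w)$. So for $\rho^2\le\theta\lambda/2$,
$$\mathbb E\operatorname{div}f(w)\le D:=2(n+1)\theta^{-1}\log k .$$
The restriction on $\rho$ holds in Lemma 5 whenever $r^2\le4\theta V'$. Each iteration thus dilates the balls by at most $2$, shrinks them by $4$, and multiplies their number by at most $4e^{128D}$. After $n$ iterations the radius is at most $\gamma\sqrt V/2$, and there are at most $k^{Cn^2/\theta}$ balls. ∎

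A *block* consists of a frequency $\sigma\ge0$ and functions $p_a\ge0$, $a\in\mathcal T$, that vanish on $\mathcal T$. Its *fluxes* are $\varphi_a=\|L_\sigma p_a\|_1$. The *load* of a family of blocks is the maximum over $x$ of the sum of all their functions at $x$. The next lemma approximates many blocks at a cost governed by their load.

**Lemma 7.** *Consider at most $M^3$ blocks with load at most $\Pi\in[1,M]$, each with its own vectors $u_a\in\mathbb H$. There is one partition $\mathcal P$ with at most $k^{C\Pi n^2/\theta}$ clusters such that each block has a $\mathcal P$-function $g$, vanishing on $\mathcal T$, with*
$$Q_\sigma\Big(\sum_ap_au_a-g\Big)\le Cn^2\theta\sum_a\varphi_a\|u_a\|^2 .$$

*Proof.* Since $p_a\le G_\sigma|L_\sigma p_a|$ and $G_\sigma(d+\sigma\epsilon)\le M+1$,
$$\langle d+\sigma\epsilon,p_a\rangle\le(M+1)\varphi_a. \tag{16}$$
Split the nonzero vectors of each block into *classes* $2^{l-1}<\|u_a\|\le2^l$. We first treat one class, rescaled so that $l=0$. With sums over this class, put
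$$z_0=\sum p_au_a,\qquad\pi=\sum p_a,\qquad\varphi=\sum\varphi_a .$$

*The deformation.* Let $\nu=(\theta/(10M\Pi k))^2$ and $\lambda=\theta/\log(1/\nu)$. Use (11) with
$$\Lambda(v)=\sum_a\psi(\langle u_a,v\rangle),\qquad\psi(t)=\nu\lambda(\cosh(t/\lambda)-1).$$
Then $f(w)=\sum q_au_a$, where $q_a=\nu\sinh(t_a/\lambda)$ and $t_a=\langle u_a,w-f(w)\rangle$. We have $\Lambda^*(f(w))=\sum\psi^*(q_a)$ and $\psi^*(q)\ge\theta|q|/2-\theta\sqrt\nu$. Hence
$$\|q\|_1\le\frac{2\Lambda^*(f(w))}\theta+2k\sqrt\nu,\qquad\operatorname{div}f(w)\le\frac{\|q\|_1+k\nu}\lambda\le\frac{2\Lambda^*(f(w))+\theta^2}{\theta\lambda}. \tag{17}$$

Set $z_{i+1}=f(z_i)$. A proximal step does not increase $\Lambda^*$, and $\lambda\operatorname{arsinh}(5\Pi/\nu)\le2\theta$. Therefore
$$\Lambda^*(z_i)\le\Lambda^*(z_0)\le\sum\psi^*(p_a)\le2\theta\pi .$$
By (17), every $z_i$ is a combination of the $u_a$ with coefficients of $\ell_1$-norm at most $5\Pi$. At $w=z_i$, let $t_*=\max|t_a|$. Then
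$$t_*\nu\sinh(t_*/\lambda)\le\langle w-f(w),f(w)\rangle\le\langle w-f(w),w\rangle\le5\Pi t_* .$$
Thus $|\langle u_a,z_i-z_{i+1}\rangle|\le2\theta$. Also $Q_\sigma(z_n)\le Q_\sigma(z_0)$, because $f$ is nonexpansive and fixes $0$. Expanding the square now gives
$$Q_\sigma(z_0-z_n)\le2\sum_x\langle L_\sigma z_0,z_0-z_n\rangle\le4n\theta\varphi. \tag{18}$$

*Quantization.* We choose $g$ with $\|g-z_n\|^2\le\theta\pi/M$ at every node. Where $\pi\le\theta/2$, take $g=0$. This is admissible because the first step has $|t_a|\le\theta/2$, so that $\|z_n\|\le\|z_1\|\le\min\{\pi,k\sqrt\nu\}$.

Group the other nodes by $m=\lceil\pi/\theta\rceil\le3\pi/\theta$. Their starting points lie in $m\theta\operatorname{conv}\{0,u_a\}$. Averaging $m$ samples covers this set by $(k+1)^m$ balls of radius $\theta\sqrt m$. The minimizing property of $f$ gives
$$\mathbb E\Lambda^*(f(z_i+\rho\xi))\le2\theta^2m+\rho^2\,\mathbb E\operatorname{div}f(z_i+\rho\xi).$$
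By (17), this expected divergence is at most $D=10m\theta/\lambda$ when $\rho^2\le\theta\lambda/4$. That restriction holds in Lemma 5 for $r\le\theta\sqrt m$. Applying the lemma $n$ times reaches the required precision with at most $(k+1)^m(4e^{128D})^n\le k^{Cn^2m}$ centers.

*Combining the classes.* Undo the rescaling, and let $e_l=z_0-g$ be the error of class $l$. By (4), (16), and (18),
$$Q_\sigma(e_l)\le Cn\theta4^l\varphi_l .$$
We also have $\|e_l\|\le4\cdot2^l\pi_l$ at every node. By (16), the $Q_\sigma$-inner product of $e_l$ and $e_{l'}$ is therefore at most $C2^{l+l'}\Pi M\varphi_{l'}$ in absolute value. The sum of these bounds over $l\le l'-5n$ is at most $C\theta4^{l'}\varphi_{l'}$. For $|l-l'|<5n$, use Cauchy–Schwarz. This proves the error bound.

Finally, label $x$ by the list of tuples (block, class, $m$, center) for which $\pi(x)>\theta/2$. There are at most $kM^3$ block–class pairs, and the values of $m$ in one list sum to at most $3\Pi/\theta$. So there are at most $k^{C\Pi n^2/\theta}$ labels. ∎

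### 4.3 $\mathcal H_\infty$ Model Reduction

**Proposition 2.** *Let $0<\delta\le1/3$ and $M\ge C/\delta$. For every $M$-regular module there is a parallel connection of scaled clusterings of it, with at most $k^{C\delta^{-1}\log^CM}$ nodes, such that*
$$|u^T(\hat Y-Y)(\mathrm i\omega)u|\le C\delta\,Y(|\omega|)[u]\qquad(\omega\in\mathbb R,\ u\in\mathbb R^{\mathcal T}).$$

*Proof.* Let $\lambda_\pm$ be the extreme eigenvalues of $A$. Keep $n=\lceil\log_2(8M)\rceil$. Let $t\ge51$ be a large constant integer multiple of $n$, and let $\theta=\delta n^{-C_0}$ with $C_0$ a large constant. We construct one random partition whose expected error in Lemma 2 is small for every $u$ and $\omega$.

*Step 1: the blocks.* Put $\sigma_0=0$, $\sigma_j=2^{j-1}\delta\lambda_-$ for $0<j<J$, and $\sigma_J=\infty$. Here $J\le CM$ is a power of two with $\sigma_{J-1}\ge2t\lambda_+/\delta$. Abbreviate $h_{a,\sigma_j}$ and $h_{\sigma_j}$ to $h_{a,j}$ and $h_j$.

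Let $\ell=1+\log_2J\le Cn$. Each of $[0,j]$ and $[j,J]$ is a union of at most $\ell$ nonoverlapping dyadic intervals. For $l<J$ define the increasing sets
$$\mathcal D_l=\{x:h_l(x)\le1/2\},$$
and put
$$r_{a,l,i}(x)=\mathbb E_x[e^{-\sigma_i\tau};\text{ visit }\mathcal D_l\text{ and exit at }a],\qquad r_{a,l,J}=0 .$$
We use three types of blocks.

- (I) For dyadic $[l,l']$ with $l'<J$: frequency $0$ and $p_a=h_{a,l}-h_{a,l'}$.
- (II) For dyadic $[l,l']$ and $[i,i']$ with $l'\le i$: frequency $\sigma_i$ and $p_a=r_{a,l',i}-r_{a,l,i}-r_{a,l',i'}+r_{a,l,i'}$.
- (III) For $0<j<J$ and $1\le m\le t^2$: frequency $\sigma_j$ and, on $\mathcal I$,
$$p_a=(\sigma_jG_{\sigma_j}E_{\mathcal I})^mh_{a,j}=\mathbb E\big[e^{-\sigma_j\tau}(\sigma_j\tau)^m/m!\,;\text{ exit at }a\big].$$

All these functions are nonnegative. For fixed interval lengths, those of type (I) sum to at most $1$ by telescoping, and so do those of type (II). For fixed $m$, those of type (III) sum to at most $C$, because the $\sigma_j$ are dyadic. There are thus at most $M^3$ blocks, with load at most $Cn^2$.

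By (2), the fluxes of types (I) and (III) are at most $2y_a(\sigma_{l'})$ and $y_a(\sigma_j)$, respectively.

For type (II), fix $l,i<J$ and put $v=h_{a,i}-r_{a,l,i}\ge0$. This function vanishes on $\mathcal D_l$ and solves $L_{\sigma_i}v=0$ elsewhere. So $\mu=L_{\sigma_i}r_{a,l,i}=-L_{\sigma_i}v$ is nonnegative and supported on $\mathcal D_l$. Since $L_0(h_{a,0}-v)\ge\mu$, we get $G\mu\le h_{a,0}$. By (2),
$$\tfrac12\|\mu\|_1\le\langle\mu,1-h_l\rangle=\sigma_l\langle G\mu,\epsilon h_l\rangle\le y_a(\sigma_l).$$
Also $\sigma_i\langle\epsilon,r_{a,l,i}\rangle\le\|\mu\|_1$. Hence $\|L_\sigma r_{a,l,i}\|_1\le4y_a(\sigma_l)$ for every $\sigma\le\sigma_i$. The fluxes of type (II) are therefore at most $16y_a(\sigma_{l'})$.

*Step 2: one random partition for all $u$.* For a fixed partition, the least error in Lemma 6, and the least error of each block in Lemma 7, are quadratic forms in $u\in\mathbb R^{\mathcal T}$. Subtract $Cn^2\theta Y(0)$ from the first form and $Cn^2\theta\,\mathbf{diag}(\varphi)$ from the others. Let $\Xi_{\mathcal P}$ be the direct sum of the resulting matrices.

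Every positive semidefinite matrix is a Gram matrix. So Lemmas 6 and 7 show that for each $X\succeq0$, some partition with at most $k^{Cn^4/\theta}$ clusters has $\operatorname{tr}(X\Xi_{\mathcal P})\le0$. By the separation theorem, a convex combination of these $\Xi_{\mathcal P}$ is negative semidefinite. By Carathéodory's theorem, it uses at most $k^2(M^3+2)$ partitions.

Regard this combination as a random partition. The error bounds $Cn^2\theta Y(0)[u]$ and $Cn^2\theta\sum\varphi_au_a^2$ then hold in expectation for every $u$.

*Step 3: cutoffs.* For each interval $[l,l']$ of type (I), round $(h_l-h_{l'}-1/(8\ell))_+$ down to a multiple of $1/(8\ell M)$. At each node, at most $8\ell^2$ of these numbers are nonzero. Refine every partition by their values. This multiplies the number of clusters by at most $e^{Cn^3}$ and increases no error.

Let $b_j$ be the sum of these numbers over the dyadic decomposition of $[0,j]$. Then $3/4-h_j\le b_j\le1-h_j$. The $\mathcal P$-function
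$$\chi_j=\min\{1,(5-8b_j)_+\}$$
equals $1$ outside $\mathcal D_j$ and satisfies $\chi_j^2\le8h_j$.

Write $\mu_f(x)=\sum_yw_{xy}(f(x)-f(y))^2$. Since $L_0h_l\le0$, we have $L_0(1-h_l^2)\ge\mu_{h_l}$, and hence $G\mu_{h_l}\le1$. Using $Gd\le M$ for the rounding errors, we obtain $G\mu_{\chi_j}\le C\ell^2$. Also $G(\sigma_j\epsilon\chi_j^2)\le8$ by (2). The product rule and (5) now give, for every $e$ vanishing on $\mathcal T$,
$$Q_{\sigma_j}(\chi_je)\le C\ell^2Q_0(e). \tag{19}$$

*Step 4: real frequencies.* Fix $u$ and $0<j<J$, and set
$$f_0=\Phi_0u,\qquad f_1=\Phi_0u-\Phi_{\sigma_j}u,\qquad f_2=\sum_au_ar_{a,j,j}.$$
On $\mathcal D_j$ we have $f_2=\Phi_{\sigma_j}u$. Therefore
$$\Phi_{\sigma_j}u=f_2+\chi_j(f_0-f_1-f_2). \tag{20}$$
The function $f_1$ is a sum of at most $\ell$ block combinations $\sum_ap_au_a$ of type (I). The function $f_2$ is a sum of at most $\ell^2$ such combinations of type (II), each with frequency at least $\sigma_j$. All of these blocks have $l'\le j$, so their fluxes are at most $16y_a(\sigma_j)$.

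In (20), replace $f_0$ and each block combination by its best $\mathcal P$-approximation. The result $g_j$ equals $u$ on $\mathcal T$. By Step 2, (19), and (3),
$$\mathbb E\,Q_{\sigma_j}(\Phi_{\sigma_j}u-g_j)\le n^C\theta\,Y(\sigma_j)[u], \tag{21}$$
where $C$ does not depend on $C_0$.

*Step 5: imaginary frequencies.* Let $s=\mathrm i\omega$ and $\sigma=|\omega|$. First suppose $\delta\lambda_-\le\sigma\le\lambda_+/\delta$. Choose $\sigma_j\in[t\sigma,2t\sigma)$, and put
$$\zeta=1-s/\sigma_j,\qquad P=\sigma_jG_{\sigma_j}E_{\mathcal I},\qquad f=\Phi_su-\Phi_{\sigma_j}u .$$
Let $f^{(m)}$ be the block combination of type (III) with indices $j,m$. The resolvent identity gives $f=\zeta(I-\zeta P)^{-1}f^{(1)}$. By Lemma 2, $Q_\sigma(f)\le CtY(\sigma)[u]$.

Consider the polynomial $\phi(w)=((1+w^t)/2)^t$. We have $|\zeta^t|\le1.01$ and $0.45\le|\arg\zeta^t|\le1$. Hence $|\phi(\zeta p)|\le0.98^t$ for $p\in[0,1]$. The operator $P$ is self-adjoint for $Q_\sigma$, with spectrum in $[0,1]$. By the choice of $t$,
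$$Q_\sigma(\phi(\zeta P)f)\le\delta Y(\sigma)[u].$$
The coefficients of $(1-\phi(w))/(1-w)$ lie in $[0,1]$, so
$$f-\phi(\zeta P)f=\sum_{m=1}^{t^2}c_mf^{(m)},\qquad|c_m|\le|\zeta|^{t^2}\le2 .$$
Approximate each $f^{(m)}$ by Step 2 and $\Phi_{\sigma_j}u$ by (21), and use $Y(\sigma_j)\preceq2tY(\sigma)$. For $C_0$ large we obtain
$$\mathbb E\min_gQ_\sigma(\Phi_su-g)\le C\delta\,Y(\sigma)[u]. \tag{22}$$

In the two remaining ranges we diagonalize $A$ and compare with (1).

- If $\sigma>\lambda_+/\delta$, take $g=0$ on $\mathcal I$. The error is at most $2F^T(\sigma I+A)^{-1}F[u]\le2\delta Y(\sigma)[u]$.
- If $\sigma<\delta\lambda_-$, then $Q_\sigma(\Phi_su-\Phi_0u)\le2\delta Y(\sigma)[u]$. Also $Q_\sigma\le2Q_0$ on functions vanishing on $\mathcal T$, so the approximation of $\Phi_0u$ can be used.

Thus (22) holds for all $\omega$. Connect the clustered modules in parallel, each scaled by its probability. Then $\hat Y=\mathbb EY_{\mathcal P}$, and Lemma 2 gives the error bound. The node count follows from Steps 2 and 3. ∎

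**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a connected undirected network with arbitrary positive edge weights and time scales, and with $k\ge2$ terminals. Let $0<\delta\le1/3$. Then $\mathcal G$ has a reduction $\hat{\mathcal G}$ with at most*
$$k^{\,C\delta^{-1}\log^C(1/\delta)}$$
*nodes such that, for every choice of monitored edges among the terminals,*
$$\|\hat\Sigma-\Sigma\|_\infty\le\delta\|\Sigma\|_\infty .$$

*Proof.* It suffices to obtain error $C\delta$ for small $\delta$. Take $\mathcal G'$ from Proposition 1, and apply Proposition 2 to each of its modules with $M=C\delta^{-6}$. The resulting network is connected and has the stated size.

For $\sigma=|\omega|>0$, put $X=\sigma E_{\mathcal T}+Y'(\sigma)\succ0$. Summing over the modules gives
$$\|X^{-1/2}(\hat Y-Y')(\mathrm i\omega)X^{-1/2}\|\le C\delta .$$
By (8) and the Dirichlet principle, $\|X^{1/2}Z'(\mathrm i\omega)X^{1/2}\|\le\sqrt2$. A Neumann series then gives
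$$\|X^{1/2}(\hat Z-Z')(\mathrm i\omega)X^{1/2}\|\le C\delta .$$
For balanced $u$ we have $X^{-1}[u]\le Z'_0[u]\le2Z_0[u]$. Hence $\operatorname{err}(\mathcal G,\hat{\mathcal G})\le C\delta$, and (7) finishes the proof. ∎

**Remark 1.** The same reduction preserves the effect of measurement noise on *all* edges, under the noise scaling $\Gamma=W^{1/2}$ used in [3]. Here $W$ is the diagonal matrix of edge weights. The spectral density of the monitored edge states is then
$$B^T(\mathrm i\omega E+L)^{-1}L(-\mathrm i\omega E+L)^{-1}B=\operatorname{Re}\Sigma(\mathrm i\omega).$$
If both networks carry such noise, their spectral densities differ by at most $\delta\|\Sigma\|_\infty$ at every frequency.

## 5. WORST-CASE EXAMPLE

This section shows that the exponent in Theorem 1 cannot be $o(1/\delta)$. We use the following case of the bivariate testing theorem of Polishchuk and Spielman [18].

*Take $8t$ distinct elements of a field and form the corresponding $8t\times8t$ grid. Assign a polynomial of degree less than $t$ to each row and each column. Suppose the row and column values disagree on less than $1/16$ of the grid. Then some bivariate polynomial, of degree less than $t$ in each variable, agrees with both on at least $7/8$ of the grid.*

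**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for each $\delta\in(0,1/3]$ and all sufficiently large $k$, depending on $\delta$. For some network with $k$ terminals and some choice of monitored edges, every reduction with $\|\hat\Sigma-\Sigma\|_\infty\le\delta\|\Sigma\|_\infty$ has at least $k^{c/\delta}$ nodes.*

*Proof.* Symbols introduced in this proof are local to it. Fix a small absolute constant $\gamma>0$. Put $t=\lfloor\gamma^4/\delta\rfloor$ and $n=8t$. If $t=0$, the trivial bound of $k$ nodes suffices.

*The network.* Let $q$ be a large power of two, and fix an $n\times n$ grid over $\mathbb F_q$. Its rows and columns are called *lines*. Let $\mathcal X$ be the set of bivariate polynomials of degree less than $t$ in each variable. It has an $\mathbb F_2$-basis $g_1,\dots,g_m$, where $m=t^2\log_2q$.

Take a cubic expander [19] on $2m$ vertices, called *colors*. Add a perfect matching from its complement, and call the resulting graph $\mathcal B$. Put $g_{\alpha\beta}=g_i$ on the $i$th matching edge. Put $g_{\alpha\beta}=0$ on expander edges and for $\alpha=\beta$.

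The interior nodes are the pairs $(x,\alpha)$ with $x\in\mathcal X$, each with time scale $\mu=2nq^t/|\mathcal X|$. For adjacent colors, join $(x,\alpha)$ to $(x+g_{\alpha\beta},\beta)$ with weight $\gamma\mu$. Let $L_H$ be the unweighted Laplacian of this interior graph, so that $A=I+\gamma L_H$.

There is a terminal $(\alpha,l,v)$ for every color $\alpha$, line $l$, and univariate polynomial $v$ of degree less than $t$. Join $(x,\alpha)$ to each $(\alpha,l,x|_l)$ with weight $\mu/(2n)$. These edges have total weight $1$ at each terminal.

Give these terminals unit time scales, and join each by a monitored unit edge to one further terminal, the *hub*, with time scale $8k/\delta$. Take $q$ maximal subject to $1+4mnq^t\le k$. Any missing terminals are attached to the hub and left unmonitored.

*What a reduction must reproduce.* With the hub held at zero, the monitored terminals have transfer matrix
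$$Z^0(s)=\big((s+2)I-F^T(sI+A)^{-1}F\big)^{-1},\qquad\|F\|=1 .$$
In particular $\|\Sigma\|_\infty=\|Z^0(0)\|\le1$. In any network,
$$\Sigma=Z^0+Z_{\rm hub,hub}(\mathbf 1-\psi)(\mathbf 1-\psi)^T,$$
where $\psi_a$ is the Laplace transform of the hitting time of the hub from $a$. On the disc $|s-1|\le1/2$ we have $|\psi_a|\le1$ and $|Z_{\rm hub,hub}|\le\delta/(4k)$. So a reduction as in the theorem has $\|\hat Z^0-Z^0\|\le3\delta$ on this disc.

Suppose the reduction has $N$ nodes. Treat its unmonitored terminals as interior nodes, and set
$$P=2(I+A)^{-1},\qquad\hat P=2(I+\hat A)^{-1}\ge0,\qquad\Psi=\hat P\hat F\ge0 .$$
Invert $\hat Z^0$ and $Z^0$, and apply Cauchy's estimates at $s=1$. This gives
$$\|\Psi^T\hat P^i\Psi-F^TP^{2+i}F\|\le C\delta\qquad(i=0,1,2). \tag{23}$$

For an interior node $y$ of the reduction, define
$$f_{\alpha,l}(y)=\sqrt{2n/q^t}\,\sum_v\Psi(y;\alpha,l,v),\qquad f_\alpha=\frac1{2n}\sum_lf_{\alpha,l}.$$
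In the original network, the corresponding vectors all equal $P^2$ applied to the normalized indicator of color $\alpha$. With $S=(I+\gamma L_{\mathcal B}/2)^{-1}$, (23) therefore gives
$$\|f_{\alpha,l}-f_\alpha\|^2\le C\gamma^4,\qquad\langle f_\alpha,f_\beta\rangle=(S^2)_{\alpha\beta}+O(\gamma^4),\qquad\Big\|\hat Pf_\beta-\sum_\alpha S_{\alpha\beta}f_\alpha\Big\|\le C\gamma^2 .$$
Expand $S$ to first order in $\gamma$, and use $\|f_\alpha f_\beta\|_1=O(\gamma)$ for $\alpha\ne\beta$. For adjacent colors, we obtain the following estimate for pointwise products:
$$\big\|f_\alpha\,(\hat Pf_\beta)-f_\alpha f_\beta-\tfrac\gamma2f_\alpha^2\big\|_1\le C\gamma^2. \tag{24}$$

*Decoding.* Independently for each $(y,\alpha,l)$, draw a label $v$ with probability proportional to $\Psi(y;\alpha,l,v)$, or arbitrarily if these weights vanish.

For equal or adjacent colors, *test* $(y,\alpha)$ against $(y',\beta)$ as follows. Shift the row labels of the first by $g_{\alpha\beta}$, and compare them with the column labels of the second. The test passes if they disagree on less than $1/16$ of the grid.

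If $(y,\alpha)$ passes against itself, let $x(y,\alpha)\in\mathcal X$ be given by the testing theorem. Otherwise choose it arbitrarily. Distinct elements of $\mathcal X$ differ on more than $3/4$ of the grid. So if both self-tests and the cross test pass, then
$$x(y',\beta)=x(y,\alpha)+g_{\alpha\beta}. \tag{25}$$

Let $\Xi$ have entry $2/(nq^t)$ for each row terminal of color $\alpha$ and column terminal of color $\beta$ that disagree at their crossing point after the shift. Its other entries are zero. Writing disagreement as $1$ minus a sum over the $q$ possible common values shows that $\Xi$ has nuclear norm at most $2n+2$.

In the original network, a disagreement requires a path of at least two interior edges, or at least three if $\alpha=\beta$. By (23), for $i=0,1$,
$$\operatorname{tr}(\Xi^T\Psi^T\hat P^i\Psi)\le\begin{cases}C\gamma^2,&\alpha,\beta\text{ adjacent},\\C\gamma^3,&\alpha=\beta.\end{cases} \tag{26}$$

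Call $(y,\alpha)$ *good* if $f_{\alpha,l}(y)\ge f_\alpha(y)/2>0$ for all but at most $n/64$ lines. The nodes that are not good have $f_\alpha^2$-mass at most $C\gamma^4$. By Markov's inequality, a test between good pairs fails with probability at most
$$128\,(\Psi\Xi\Psi^T)_{yy'}\big/\big(f_\alpha(y)f_\beta(y')\big).$$
By (26), the nodes that are not good or fail their self-test have expected $f_\alpha^2$-mass at most $C\gamma^3$.

Now take adjacent colors, and give $(y,y')$ the weight $f_\alpha(y)(\hat P^i)_{yy'}f_\beta(y')$. For $i=0$ and for $i=1$, Cauchy–Schwarz and (26) show that (25) fails on a set of expected weight at most $C\gamma^{3/2}$.

*Counting.* Let $\nu_\alpha$ be the image of the measure $f_\alpha^2$ under $x(\cdot,\alpha)$. Its mass is $1+O(\gamma)$. Push the two marginals of the above weights forward to $\mathcal X$, and subtract the case $i=0$ from the case $i=1$. By (24) and (25),
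$$\mathbb E\|\nu_\beta-\nu_\alpha(\cdot+g_{\alpha\beta})\|_1\le C\sqrt\gamma .$$
Fix labels for which this bound holds on average over the edges of $\mathcal B$. Let $\nu$ be the average of the $\nu_\alpha$. Edge expansion gives $\sum_\alpha\|\nu_\alpha-\nu\|_1\le Cm\sqrt\gamma$. The matching edges then give
$$\sum_{i=1}^m\|\nu-\nu(\cdot+g_i)\|_1\le Cm\sqrt\gamma .$$
For small $\gamma$, some nonempty superlevel set $\mathcal S$ of $\nu$ thus has at most $m|\mathcal S|/2$ boundary edges in the cube $\mathcal X\cong\mathbb F_2^m$. By Harper's inequality [20], this boundary has at least $|\mathcal S|(m-\log_2|\mathcal S|)$ edges. So $|\mathcal S|\ge2^{m/2}$.

The support of $\nu$ has at most $2mN$ points. Hence $N\ge q^{t^2/2}/(2m)\ge k^{t/3}$ for large $k$. ∎

## 6. CONCLUSION

This paper determines, up to a logarithmic factor in the exponent, the worst-case size of a network-preserving $\mathcal H_\infty$ reduction of undirected edge consensus with many terminals. When disturbances and outputs lie on edges among $k$ terminals, $k^{C\delta^{-1}\log^C(1/\delta)}$ nodes suffice for arbitrary edge weights and time scales. For large $k$, some networks need $k^{c/\delta}$ nodes.

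Three questions remain open here: whether the logarithmic factor can be removed, how efficiently the reduction can be computed, and what can be guaranteed when process noise acts directly on the agents.
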